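\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LQS}{\ensuremath{3\mathit{LQS}}}
\newcommand{\LQSor}{\ensuremath{3\mathit{LQS}^{R}_{\vee}}}
\newcommand{\LQSand}{\ensuremath{3\mathit{LQS}^{R}_{\wedge}}}
\newcommand{\LQST}{\ensuremath{3\mathit{LQST}_0^{R}}}
\newcommand{\FLQS}{\ensuremath{4\mathit{LQS}^{R}}}
\newcommand{\NN}{\textsf{N2EXPTIME}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Hit}{\mathit{Hit}}
\newcommand{\One}{\mathit{One}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\None}{\mathit{None}}
\newcommand{\low}{\mathit{low}}
\newcommand{\pos}{\mathit{pos}}

\begin{document}

\title{On the decidable linking conditions for a 3-level quantified syllogistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
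\institute{}
\maketitle

\begin{abstract}
We classify the fragments of the three-sorted set-theoretic language $\LQS$
obtained by prescribing which universal formulae over individuals may occur
negatively under universal set quantifiers, inclusions $X\cap Z_1\subseteq Z_2$
being always allowed. Exactly six of these fragments are maximal among the
decidable ones. Each of the six has a small model property with an exponential
bound, and its satisfiability problem is \NN-complete. Every prescription not
covered by one of the six makes satisfiability and finite satisfiability
undecidable. Two of the six strictly extend the fragment of $\LQS$ given by the
conjunctive linking condition of Cantone and Nicolosi Asmundo, which we also prove
\NN-complete. The disjunctive linking condition printed in their 2013 preprint
gives an undecidable fragment, contrary to what is stated there.
\end{abstract}

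\section{Introduction}

Computable set theory asks which collections of set-theoretic formulae, or
\emph{syllogistics}, have a solvable satisfiability problem. The subject began with
the decision procedure for Multi-Level Syllogistic \cite{FOS80} and is surveyed in
\cite{CFO89,COO01}. Recent work also determines exact complexities, for instance
for Boolean set theory with Cartesian products \cite{CU26}.

In a \emph{stratified} syllogistic, individuals, sets and collections of sets have
separate sorts. Ferro and Omodeo decided the quantifier-free two-sorted case
\cite{FO78}. Cantone and Cutello decided a three-sorted language with singleton,
powerset and general union \cite{CC93}.

Cantone and Nicolosi Asmundo \cite{CN13} considered the three-sorted language
$\LQS$, in which universal formulae over individuals can be nested under universal
set quantifiers. They stated a small model property for the fragment in which
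every counterexample to an inner formula lies in the \emph{union} of the quantified
sets. In their papers on the four-sorted language $\FLQS$ \cite{CN4} and on the
language $\LQST$ with finite enumerations \cite{CN16}, counterexamples must lie in
the \emph{intersection} instead. We write $\LQSor$ and $\LQSand$ for the fragments
of $\LQS$ given by these two linking conditions. The difference matters: the small
model property stated in \cite{CN13} is false for $\LQSor$
(Proposition~\ref{prop:inf}), and that fragment is undecidable
(Corollary~\ref{cor:or}). As far as we know, the strongest correct result for
$\LQS$ is the one contained in \cite{CN4}, where the intersection condition is
imposed on negative occurrences only. It does not cover the statement that a
collection is closed under supersets.

In this paper we determine how far the linking condition can be relaxed. For an
arbitrary set $\Gamma$ of inner formulae, let $\LQS(\Gamma)$ be the fragment in
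which the members of $\Gamma$ and the inclusions $X\cap Z_1\subseteq Z_2$ may occur
negatively under universal set quantifiers. We define six decidable conditions
$\Pi_1,\ldots,\Pi_6$ on inner formulae and prove the following.
\begin{itemize}
\item If all members of $\Gamma$ satisfy the same $\Pi_i$, then every satisfiable
$\LQS(\Gamma)$-formula $\psi$ has a model with $2^{O(|\psi|)}$ individuals
(Theorem~\ref{thm:small} and Corollary~\ref{cor:small}).
\item Otherwise $\LQS(\Gamma)$ lacks the finite model property, and its
satisfiability and finite satisfiability problems are undecidable
(Theorem~\ref{thm:undec}).
\item Satisfiability is complete for nondeterministic doubly exponential time
(\NN) in each of the six maximal fragments, and also in $\LQSand$
(Theorem~\ref{thm:compl}).
\end{itemize}
The fragments given by $\Pi_2$ and $\Pi_4$ contain $\LQSand$, even in the more
liberal form of \cite{CN4}, and are strictly more expressive
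(Proposition~\ref{prop:strict}). The classification concerns $\LQS$ only: it covers
neither finite enumerations nor a fourth sort. The lower bound, however, is
inherited by $\LQST$ and $\FLQS$.

Our small models generalize the relativized interpretations of \cite{CN13}. The new
ingredient is a vote: the individuals that are kept decide whether those that are
discarded should belong to a set. The voting rules are familiar from Boolean
constraint satisfaction, where they preserve the Horn, dual Horn, bijunctive and
implicative hitting set relations \cite{Sch78,CKS01}. The tolerance to exceptions
that we need is a form of the absorption of Barto and Kozik \cite{BK12}. We borrow
these ideas but use no theorem about them. Our undecidability proof uses
cardinalities as coordinates, and so resembles those for universal Presburger
arithmetic with unary predicates (see \cite{HVW17} and the references there).

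Section~\ref{sec:lang} defines the languages, and Section~\ref{sec:rel} develops
the relativization. Section~\ref{sec:sat} proves the small model property, the
undecidability theorem and the complexity bounds. Section~\ref{sec:expr} compares
the new fragments with the earlier ones, and Section~\ref{sec:concl} lists some
open questions.

\section{The languages $\LQS(\Gamma)$}\label{sec:lang}

We first recall $\LQS$ and the two earlier linking conditions, and then define the
new ones.

\subsection{The unrestricted language $\LQS$}

\subsubsection{Syntax.}
There are individual variables $x,y,z,\ldots$, set variables $X,Y,Z,\ldots$, and
collection variables $A,B,\ldots$ The atoms are:
\begin{itemize}
\item at level 0, $x=y$ and $x\in X$;
\item at level 1, $X=Y$, $X\in A$, and the \emph{universal atoms}
$(\forall z_1)\ldots(\forall z_n)\varphi_0$, where $\varphi_0$ is a propositional
combination of level 0 atoms;
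\item at level 2, $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, where the
\emph{matrix} $\varphi_1$ is a propositional combination of atoms of levels 0 and 1.
\end{itemize}
Formulae are built from atoms with $\neg,\wedge,\vee$. Other connectives are
abbreviations. We assume that no variable is both free and bound, and write
$|\psi|$ for the number of symbols of $\psi$.

An occurrence is \emph{positive} or \emph{negative} according as it lies under an
even or an odd number of negations. An occurrence of a universal atom in $\psi$ is
\emph{critical} if it is negative in the matrix of a level 2 atom which is itself
positive in $\psi$.

\subsubsection{Semantics.}
An interpretation $\M=(D,M)$ consists of a nonempty set $D$ and values $Mx\in D$,
$MX\subseteq D$, $MA\subseteq\pow(D)$ for the variables. Individual quantifiers
range over $D$, and set quantifiers over the whole powerset $\pow(D)$. We write
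$\M[Z_1/U_1,\ldots,Z_m/U_m]$ for the result of giving each $Z_j$ the value $U_j$.

\subsection{The earlier linking conditions}

For a universal atom $(\forall z_1)\ldots(\forall z_n)\varphi_0$ in the matrix of
$(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, consider the formulae
\begin{align}
\neg\varphi_0&\rightarrow\textstyle\bigwedge_{i=1}^n\bigvee_{j=1}^m z_i\in Z_j,
\label{eq:or}\\
\neg\varphi_0&\rightarrow\textstyle\bigwedge_{i=1}^n\bigwedge_{j=1}^m z_i\in Z_j.
\label{eq:and}
\end{align}
A formula belongs to $\LQSor$ if (\ref{eq:or}) is valid for all such occurrences,
and to $\LQSand$ if (\ref{eq:and}) is. The first fragment is called
$3\mathit{LQS}^R$ in \cite{CN13}. The second is the part of $\LQST$ without
enumerations.

\begin{proposition}\label{prop:inf}
Some satisfiable $\LQSor$-formula has no finite model.
\end{proposition}
\begin{proof}
Let $\sigma(Z_1,Z_2)$ be the atom
\[
(\forall z_1)(\forall z_2)\bigl((z_1\in Z_2\wedge z_2\in Z_2\wedge
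z_1\notin Z_1\wedge z_2\notin Z_1)\rightarrow z_1=z_2\bigr).
\]
It says that $|Z_2\setminus Z_1|\le1$, and it satisfies (\ref{eq:or}). Consider
\begin{multline*}
(\forall z)(z\notin X)\wedge(\forall z)(z\in Y)\wedge X\in A\wedge Y\notin A\\
{}\wedge(\forall Z_1)(\forall Z_2)
\bigl((Z_1\in A\wedge\sigma(Z_1,Z_2))\rightarrow Z_2\in A\bigr).
\end{multline*}
Over an infinite domain this is satisfied by taking for $A$ the collection of
finite sets. In any model, induction shows that all finite sets belong to $A$,
whereas the domain does not. \qed
\end{proof}

This contradicts Theorem~1 and Corollary~1 of \cite{CN13}. The gap is in the case
$k<m$ of Lemma~4(ii) there, which uses (\ref{eq:or}) with the disjunction shortened
to $j=k+1,\ldots,m$. That step is legitimate under (\ref{eq:and}).

\subsection{Characterizing the new fragments}

A \emph{scheme} is a universal atom whose set variables are divided into
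\emph{arguments} and \emph{parameters}. An occurrence of a universal atom inside a
level 2 atom determines a scheme, whose arguments are those of its set variables
that the level 2 atom binds. The \emph{inclusion scheme} $\iota$ is
\[
(\forall z)\bigl((z\in X\wedge z\in Z_1)\rightarrow z\in Z_2\bigr),
\]
with arguments $Z_1,Z_2$ and parameter $X$.

\begin{definition}
For a set $\Gamma$ of schemes, $\LQS(\Gamma)$ consists of the $\LQS$-formulae in
which the scheme of every critical occurrence belongs to $\Gamma\cup\{\iota\}$, up
to renaming of variables.
\end{definition}

Fix a scheme $\alpha$ with $n$ quantifiers, parameters $X_1,\ldots,X_s$ and
arguments $Z_1,\ldots,Z_m$. In an interpretation $\K$, an element is \emph{named}
if it is the value of a free individual variable of $\alpha$. Two interpretations
\emph{have the same named part} if they agree on all level 0 atoms built from the
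free variables of $\alpha$. The \emph{colour} of an element is the pair
$(\pi,b)\in\{0,1\}^s\times\{0,1\}^m$ recording the parameters and the arguments to
which it belongs. Let $\#_{\K}(\gamma)\in\mathbb N\cup\{\infty\}$ be the number of
unnamed elements of colour $\gamma$. The next lemma is the classical counting
argument for monadic logic.

\begin{lemma}\label{lem:count}
Let $\K$ and $\K'$ have the same named part, and let
$\#_{\K}(\gamma)\ge\min(n,\#_{\K'}(\gamma))$ for every colour $\gamma$. If
$\K\models\alpha$, then $\K'\models\alpha$.
\end{lemma}
\begin{proof}
Take an $n$-tuple in $\K'$. Map its named entries to the corresponding named
elements of $\K$. Map the other elements occurring in it injectively to unnamed
elements of the same colours. The image tuple satisfies the same level 0 atoms. \qed
\end{proof}

A colour $\gamma$ is \emph{rare} in $\K$ if $\#_{\K}(\gamma)$ is finite, possibly
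zero. A model $\K$ of $\alpha$ is \emph{saturated} if adding one unnamed element of
any rare colour makes $\alpha$ false.

\begin{lemma}\label{lem:sat}
In a saturated model, $\#_{\K}(\gamma)<n$ for every rare colour $\gamma$. Every
model of $\alpha$ can be made saturated by adding unnamed elements.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:count}. For the second, treat the
colours in turn. Add infinitely many elements of the current colour if $\alpha$
stays true. Otherwise, by Lemma~\ref{lem:count}, there is a largest number that can
be added, and we add that many. A false universal atom stays false when elements
are added, so the result is saturated. \qed
\end{proof}

For $\pi\in\{0,1\}^s$ and disjoint $I,J\subseteq\{1,\ldots,m\}$, the \emph{cell}
$(\pi,I,J)$ is the set of colours $(\pi,b)$ with $b_j=1$ for $j\in I$ and $b_j=0$
for $j\in J$. Its \emph{type} is $(|I|,|J|)$, and the \emph{weight} of a type
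$(p,q)$ is $p+q$. Relative to $\K$, a cell is
\begin{itemize}
\item \emph{rare} if all its colours are rare;
\item \emph{tight} if it is rare, but removing any one index from $I$ or $J$ gives
a cell that is not;
\item \emph{inhabited} if it contains the colour of some unnamed element.
\end{itemize}

\begin{definition}
Let $\sE(\alpha)$ be the set of types of tight cells in saturated models of
$\alpha$, and $\sC(\alpha)$ the set of types of inhabited tight cells in such
models. Let $\Pi_i=(\sE_i,\sC_i)$, for $1\le i\le 6$, be as in Table~\ref{tab:six}.
The scheme $\alpha$ is \emph{$\Pi_i$-linked} if $\sE(\alpha)\subseteq\sE_i$ and
$\sC(\alpha)\subseteq\sC_i$. We write $\Gamma_i$ for the set of all $\Pi_i$-linked
schemes.
\end{definition}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|l|l|l|}
\hline
 & $(p,q)\in\sE_i$ iff & $(p,q)\in\sC_i$ iff & $f(U)=1$ iff\\
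\hline
$\Pi_1$ & always & $p=q=0$ & $d\in U$\\
$\Pi_2$ & $q\le1$ & $q=0$ & $|U|=N$\\
$\Pi_3$ & $p\le1$ & $p=0$ & $|U|\ge1$\\
$\Pi_4$ & $q=0$ or $\max(p,q)\le1$ & $q=0$ or $p+q\le1$ & $|U|>N-k$\\
$\Pi_5$ & $p=0$ or $\max(p,q)\le1$ & $p=0$ or $p+q\le1$ & $|U|\ge k$\\
$\Pi_6$ & $p+q\le2$ & $p+q\le1$ & $|U|>N/2$\\
\hline
\end{tabular}
\medskip
\caption{The six linking conditions. The last column is used in
Lemma~\ref{lem:vote}.}\label{tab:six}
\end{table}

Informally, $\sE(\alpha)$ describes the cells whose size $\alpha$ can bound, and
$\sC(\alpha)$ those for which the bound can be positive. Both sets are computable:
by Lemmas~\ref{lem:count} and~\ref{lem:sat}, it suffices to inspect the finitely
many named parts and the counts in $\{0,\ldots,n-1,\infty\}$. Hence membership in
$\LQS(\Gamma_i)$ is decidable. In common cases the types can be read off directly.

\begin{example}\label{ex:count}
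Let $\alpha$ say that
$(X\cap Z_1\cap\dots\cap Z_p)\setminus(Z_{p+1}\cup\dots\cup Z_{p+q})$ has at most
$k$ elements, where $X$ is a parameter. A saturated model has exactly one rare
colour, with $k$ elements. Thus $\sE(\alpha)=\{(p,q)\}$, while $\sC(\alpha)$ is
empty if $k=0$ and equals $\{(p,q)\}$ otherwise. In particular $\iota\in\Gamma_i$
for all $i$.
\end{example}

\begin{example}\label{ex:and}
Let $\alpha$ satisfy (\ref{eq:and}). An element lying outside some argument occurs
in no tuple falsifying $\varphi_0$, so its colour is not rare in a saturated model.
Hence every rare cell has $J=\emptyset$, and $\alpha\in\Gamma_2\cap\Gamma_4$.
\end{example}

\section{Relativized interpretations}\label{sec:rel}

Call a formula \emph{normalized} if it is built with $\wedge$ and $\vee$ from
quantifier-free literals, universal atoms and level 2 atoms. In this section $\psi$
is normalized, $\W_0$ and $\W_1$ are its sets of free individual and free set
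variables, and $\M=(D,M)$ is an interpretation.

\begin{definition}
Let $D^*\subseteq D$ be nonempty and contain $Mx$ for all $x\in\W_0$. A
\emph{lifting} is a map $L:\pow(D^*)\to\pow(D)$ such that
\[
L(U)\cap D^*=U\ \text{ for }U\subseteq D^*,\qquad
L(MX\cap D^*)=MX\ \text{ for }X\in\W_1.
\]
The \emph{relativized interpretation} $\M^*=\Rel(\M,D^*,L)$ has domain $D^*$ and
gives the free variables of $\psi$ the values
\[
M^*x=Mx,\qquad M^*X=MX\cap D^*,\qquad M^*A=\{U\subseteq D^*:L(U)\in MA\}.
\]
\end{definition}

The construction of \cite{CN13} corresponds to the lifting that fixes every set not
of the form $MX\cap D^*$.

Given a level 2 atom $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$ of $\psi$ and sets
$U_1,\ldots,U_m\subseteq D^*$, put
\[
\M^*_U=\M^*[Z_1/U_1,\ldots,Z_m/U_m],\qquad
\M_U=\M[Z_1/L(U_1),\ldots,Z_m/L(U_m)].
\]
We call $L$ \emph{faithful} if, for all these choices and every critical $\alpha$ in
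$\varphi_1$, $\M^*_U\models\alpha$ implies $\M_U\models\alpha$.

\begin{lemma}\label{lem:rel}
If $\M\models\psi$ and $L$ is faithful, then $\Rel(\M,D^*,L)\models\psi$.
\end{lemma}
\begin{proof}
Fix a level 2 atom and sets $U_1,\ldots,U_m$ as above. For each variable in
$\W_1\cup\{Z_1,\ldots,Z_m\}$, its value in $\M_U$ is the image under $L$ of its value
in $\M^*_U$. The two interpretations therefore agree on quantifier-free atoms. For
level 0 atoms this follows from $L(U)\cap D^*=U$, for set equalities from the
injectivity of $L$, and for membership in a collection from the definition of $M^*A$.

They also agree on level 0 atoms when bound individual variables take values in
$D^*$. So a universal atom true in $\M_U$ is true in $\M^*_U$. A universal atom that
occurs negatively in $\varphi_1$ and is false in $\M_U$ is false in $\M^*_U$, by
faithfulness. Hence $\M_U\models\varphi_1$ implies $\M^*_U\models\varphi_1$.

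It follows that every level 2 atom of $\psi$ true in $\M$ is true in $\M^*$. The same
holds, by the argument above with no $Z_j$, for the quantifier-free literals and the
universal atoms outside level 2 atoms. Since $\psi$ is a positive combination of
these, $\M^*\models\psi$. \qed
\end{proof}

Faithful liftings will be built from the following voting rules.

\begin{lemma}\label{lem:vote}
Let $1\le i\le6$, let $m,k\ge1$, and let $Q$ be a set of $N=2mk+1$ elements. There
is a map $f:\pow(Q)\to\{0,1\}$ with $f(\emptyset)=0$ and $f(Q)=1$ that has the
following property. If $p+q\le m$, $f(U_j)=1$ for $1\le j\le p$, and $f(V_j)=0$ for
$1\le j\le q$, then
\[
S=(Q\cap U_1\cap\dots\cap U_p)\setminus(V_1\cup\dots\cup V_q)
\]
is nonempty when $(p,q)\in\sE_i$, and has at least $k$ elements when $(p,q)\in\sC_i$.
\end{lemma}
\begin{proof}
Take $f$ from Table~\ref{tab:six}, where $d$ is a fixed element of $Q$. If $p=q=0$,
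then $S=Q$ and there is nothing to prove.

For $\Pi_1$, we always have $d\in S$.

For $\Pi_2$, we have $S=Q$ if $q=0$, and $S=Q\setminus V_1\ne\emptyset$ if $q=1$.

For $\Pi_4$, if $q=0$ then $|S|\ge N-m(k-1)\ge k$. If $(p,q)=(0,1)$, then
$|S|=N-|V_1|\ge k$. If $(p,q)=(1,1)$, then $|U_1|>|V_1|$, so $S\neq\emptyset$.

The rules for $\Pi_3$ and $\Pi_5$ arise from those for $\Pi_2$ and $\Pi_4$ on
replacing $f(U)$ by $1-f(Q\setminus U)$, which exchanges the roles of $p$ and $q$.

For $\Pi_6$, each $U_j$ and each $Q\setminus V_j$ has more than $N/2>k$ elements,
and any two such sets meet. \qed
\end{proof}

\section{The satisfiability problem for $\LQS(\Gamma)$-formulae}\label{sec:sat}

After a normalization step, we prove the small model property for the six fragments
$\LQS(\Gamma_i)$. We then show that every $\Gamma$ not contained in some $\Gamma_i$
leads to undecidability, and finally we determine the complexity.

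\subsection{Reduction to normalized formulae}\label{sec:norm}

Given a formula, push negations down to its outermost atoms. Replace each literal
$\neg(\forall Z_1)\ldots(\forall Z_m)\varphi_1$ by $\neg\varphi_1$, with fresh free
variables in place of the $Z_j$, and push negations down again. Treat in the same way
the negated universal atoms that now lie outside level 2 atoms.

The result is normalized, has linear size, and has no new critical occurrences. It
implies the original formula. Conversely, any model of the original formula satisfies
it once the fresh variables are given suitable values.

\subsection{A small model property for the fragments $\LQS(\Gamma_i)$}

Let $\psi$ be a normalized $\LQS(\Gamma_i)$-formula with a model $\M=(D,M)$. Let
$m\ge1$ and $n\ge1$ bound the lengths of its prefixes of set quantifiers and of
individual quantifiers, respectively. Put $k=n2^m$ and $N=2mk+1$.

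\subsubsection{Construction of the universe and of the lifting.}
Partition $D\setminus\{Mx:x\in\W_0\}$ into \emph{regions}, two elements being in the
same region if they belong to the same sets $MX$ with $X\in\W_1$. A region $P$ is
\emph{large} if $|P|>N$. For each large region choose a subset $P^*$ of $N$ elements,
and a map $f_P$ on $\pow(P^*)$ as in Lemma~\ref{lem:vote}. For the other regions put
$P^*=P$. Define
\begin{align*}
D^*&=\{Mx:x\in\W_0\}\cup\textstyle\bigcup_P P^*,\\
L(U)&=U\cup\textstyle\bigcup\{P\setminus P^*: P\text{ is large and }f_P(U\cap P^*)=1\}.
\end{align*}
Each region is contained in $MX$ or disjoint from it, for $X\in\W_1$. As
$f_P(\emptyset)=0$ and $f_P(P^*)=1$, the map $L$ is a lifting. Moreover,
\begin{equation}\label{eq:bound}
|D^*|\le|\W_0|+(mn2^{m+1}+1)\,2^{|\W_1|}.
\end{equation}

\subsubsection{Correctness of the construction.}
It remains to check the critical atoms.

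\begin{theorem}\label{thm:small}
Let $1\le i\le6$, and let $\M$ be a model of a normalized $\LQS(\Gamma_i)$-formula
$\psi$. With $D^*$ and $L$ as above, $\Rel(\M,D^*,L)\models\psi$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rel}, it suffices to show that $L$ is faithful. Let $\alpha$ be
critical, so that its scheme is $\Pi_i$-linked, and suppose $\M^*_U\models\alpha$. By
Lemma~\ref{lem:sat}, extend $\M^*_U$ to a saturated model $\K$ of $\alpha$.

As far as the variables of $\alpha$ are concerned, $\M_U$ is obtained from $\M^*_U$
by adding the sets $P\setminus P^*$, for $P$ large. Fix a large region $P$. Its
elements are unnamed. Those of $P\setminus P^*$ all have the same colour
$\gamma=(\pi,b)$, where $\pi$ is common to all of $P$ and $b_j=f_P(U_j\cap P^*)$. We
claim that $\gamma$ is not rare in $\K$.

Suppose it is. Start from the rare cell $\{\gamma\}$ and remove indices for as long
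as the cell stays rare. This gives a tight cell $(\pi,I,J)$ containing $\gamma$. The
elements of
\[
S=\Bigl(P^*\cap\bigcap_{j\in I}U_j\Bigr)\setminus\bigcup_{j\in J}U_j
\]
are unnamed elements of $\K$ with colours in this cell. We have $f_P(U_j\cap P^*)=1$
for $j\in I$, and $f_P(U_j\cap P^*)=0$ for $j\in J$. The type of the cell lies in
$\sE_i$, so $S\ne\emptyset$ by Lemma~\ref{lem:vote}. The cell is therefore inhabited
and its type lies in $\sC_i$. By Lemma~\ref{lem:vote} again, $|S|\ge n2^m$. But the
cell consists of at most $2^m$ rare colours, each with fewer than $n$ unnamed
elements. This contradiction proves the claim.

Thus no element of $D\setminus D^*$ has a colour that is rare in $\K$. So
$\#_{\M_U}(\gamma')\le\#_{\K}(\gamma')$ for every colour $\gamma'$, and
Lemma~\ref{lem:count} gives $\M_U\models\alpha$. \qed
\end{proof}

\begin{corollary}\label{cor:small}
For $1\le i\le6$, every satisfiable $\LQS(\Gamma_i)$-formula $\psi$ has a model with
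$2^{O(|\psi|)}$ individuals, and satisfiability of such formulae is in \NN.
\end{corollary}
\begin{proof}
The bound follows from Section~\ref{sec:norm}, Theorem~\ref{thm:small} and
(\ref{eq:bound}). An interpretation with $d$ individuals can be guessed, and $\psi$
evaluated in it, in time $2^{O(d|\psi|)}$. \qed
\end{proof}

\subsection{Undecidability outside the six fragments}

A \emph{tiling system} consists of a finite set $T$, relations
$R_0,R_1\subseteq T^2$, and a tile $t_0\in T$. Put $\mathbf e_0=(1,0)$ and
$\mathbf e_1=(0,1)$. A \emph{tiling} of $\mathbb N^2$, or of a rectangle in
$\mathbb N^2$ containing the origin, is a map $\tau$ into $T$ with $\tau(0,0)=t_0$
and $(\tau(a),\tau(a+\mathbf e_\delta))\in R_\delta$ whenever both points are in its
domain. We use three standard facts, which come from the usual encoding of Turing
machine computations by tilings \cite{BGG97,vEB97}.
\begin{description}
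\item[(T1)] It is undecidable whether a system tiles $\mathbb N^2$.
\item[(T2)] Given a system and $t_1\in T$, it is undecidable whether some finite
rectangle has a tiling with $t_1$ in the corner opposite the origin. (The two corner
tiles can force a border around a halting computation.)
\item[(T3)] Given a system and $k$ in unary, it is \NN-complete to decide whether the
square of side $2^{2^k}$ has a tiling.
\end{description}

Let $\Gamma$ be a set of schemes contained in none of $\Gamma_1,\ldots,\Gamma_6$. Our
aim is to express, as the antecedent of an implication, that $Z'$ is obtained from
$Z$ by adding one element. Let $\sE$ and $\sC$ be the downward closures, in the
componentwise order, of $\bigcup_{\alpha\in\Gamma}\sE(\alpha)$ and
$\bigcup_{\alpha\in\Gamma}\sC(\alpha)$. Note that $\sC\subseteq\sE$.

\begin{lemma}\label{lem:cases}
At least one of the following holds:
\begin{enumerate}
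\item[(a)] $(1,1)\in\sC$;
\item[(b)] $(1,0)\in\sC$ and $(1,2)\in\sE$;
\item[(c)] $(0,1)\in\sC$ and $(2,1)\in\sE$;
\item[(d)] $(2,0),(0,2)\in\sE$, and $\sC$ contains a type of weight $2$;
\item[(e)] $(2,0),(0,2)\in\sE$, $\sC$ contains a type of weight $1$, and $\sE$
contains one of weight $3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that all five fail. Since $\Gamma\not\subseteq\Gamma_1$, the set $\sC$
contains a type of weight 1. If $(2,0),(0,2)\in\sE$, the failure of (d) and (e) gives
$\Gamma\subseteq\Gamma_6$, which is excluded.

Suppose $(0,2)\notin\sE$. Then all types in $\sE$ have $q\le1$. As (a) fails, all
types in $\sC$ other than $(0,1)$ have $q=0$. If $(0,1)\notin\sC$, then
$\Gamma\subseteq\Gamma_2$. If $(0,1)\in\sC$, then $(2,1)\notin\sE$ because (c) fails,
and $\Gamma\subseteq\Gamma_4$. Both are excluded. Symmetrically, $(2,0)\notin\sE$
gives $\Gamma\subseteq\Gamma_3$ or $\Gamma\subseteq\Gamma_5$. \qed
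\end{proof}

\subsubsection{Isolating a tight cell.}
A \emph{frame of size $h\ge1$} is a conjunction of quantifier-free literals and
universal atoms stating that:
\begin{itemize}
\item $c_1,\ldots,c_h$ are distinct, and $W$ is the set of all other individuals;
\item each of some further individual variables equals a specified $c_i$;
\item each of some further set variables equals a specified union of sets among
$\{c_1\},\ldots,\{c_h\},W$.
\end{itemize}
A frame has models in which $W$ has any prescribed cardinality. Frames of the same
size can be conjoined, after renaming their further variables apart. We always
include variables for the whole domain and for the complement of $W$.

A \emph{hypothesis} is a conjunction $\eta$ of quantifier-free literals, negated
universal atoms, and renamed copies of schemes in $\Gamma\cup\{\iota\}$. It will be
used in conjuncts of the form $(\forall Z_1)\ldots(\forall Z_l)(\eta\rightarrow\chi)$,
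where $\chi$ is quantifier-free, the arguments of the copies are bound, and their
parameters are free. Such conjuncts belong to $\LQS(\Gamma)$, since the negated
universal atoms of $\eta$ are not critical.

Some bound variables of $\eta$ are \emph{auxiliary}: they are fresh and do not occur
in $\chi$. We say that $\eta$ \emph{holds} if it is true for some values of its
auxiliary variables. The conjunct then says that $\chi$ is true whenever $\eta$
holds. With two copies of $\iota$, a hypothesis can say that two bound sets agree on
$W$, or agree outside $W$. One of the two may also be free, since we can equate it
with an auxiliary variable.

Let $\lambda=(\lambda_1,\ldots,\lambda_r)$, with $r\ge1$, be a list in which each
$\lambda_j$ is $+V_j$ or $-V_j$, for distinct set variables $V_j$. An element
\emph{meets} $+V$ if it belongs to $V$, and meets $-V$ if it does not. It is a
\emph{hit} if it meets every $\lambda_j$, and a \emph{near miss} if it fails exactly
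one. The \emph{type} of $\lambda$ is the pair formed by its numbers of plus and of
minus signs.

\begin{lemma}\label{lem:hit}
Suppose that $e=0$ and the type of $\lambda$ is in $\sE$, or that $e=1$ and it is in
$\sC$. For all sufficiently large $h$ there are a frame of size $h$ and a hypothesis
$\Hit^e(\lambda)$ such that, in every model of the frame and for all values of
$V_1,\ldots,V_r$:
\begin{enumerate}
\item[(i)] if $\Hit^e(\lambda)$ holds, then $W$ contains exactly $e$ hits;
\item[(ii)] if $W$ contains exactly $e$ hits and all its other elements are near
misses, then $\Hit^e(\lambda)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\alpha\in\Gamma$, a saturated model $\K$ of $\alpha$, and a tight cell
$\kappa=(\pi,I,J)$ whose type is componentwise at least that of $\lambda$, and which
is inhabited if $e=1$. Rarity refers to $\K$ throughout. Let $\alpha$ have $n$
quantifiers. Number its arguments $Z_1,\ldots,Z_m$ so that, for $j\le r$, we have
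$j\in I$ if $\lambda_j=+V_j$ and $j\in J$ if $\lambda_j=-V_j$.

By tightness, for each $j\le r$ there is a non-rare colour $(\pi,b^j)$ that violates
the requirement of $\kappa$ at index $j$ and no other. In particular some colour is
not rare. So for all large $h$ there is a substructure $\K_0$ of $\K$ with $h+e$
elements that contains all named elements, all elements of rare colours, and at least
$n$ unnamed elements of each other colour. We have:
\begin{quote}
$(*)$ an extension of $\K_0$ by unnamed elements satisfies $\alpha$ if and only if no
new element has a rare colour.
\end{quote}
The ``if'' part is Lemma~\ref{lem:count}. Conversely, suppose that an extension with a
new element of rare colour $\gamma$ satisfies $\alpha$. By the same lemma, so does
$\K$ with one more element of colour $\gamma$, contradicting saturation.

If $e=1$, fix an unnamed element of $\K_0$ with a colour $(\pi,a)\in\kappa$ and set it
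aside. Identify the remaining $h$ elements of $\K_0$ with $c_1,\ldots,c_h$. The frame
specifies the following values.
\begin{itemize}
\item The free individual variables of $\alpha$ have their values in $\K_0$.
\item Each parameter $X_l$ is as in $\K_0$ on $\{c_1,\ldots,c_h\}$. It contains $W$ if
$\pi_l=1$, and is disjoint from $W$ otherwise.
\item For $j\le m$, a new variable $Y_j$ agrees on $\{c_1,\ldots,c_h\}$ with the value
of $Z_j$ in $\K_0$. It contains $W$ if $j\in I$, and is disjoint from $W$ otherwise.
\end{itemize}
Take $Z_1,\ldots,Z_m$ as auxiliary variables, and let $\Hit^e(\lambda)$ say that:
\begin{enumerate}
\item $Z_j$ agrees with $Y_j$ outside $W$, for all $j$;
\item $Z_j$ agrees with $V_j$ on $W$ for $j\le r$, and $Z_j=Y_j$ for the other
$j\in I\cup J$;
\item $\alpha$ is true;
\item if $e=1$, some element of $W$ has colour $(\pi,a)$.
\end{enumerate}
The last item is a negated universal atom.

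By item 2, an element of $W$ is a hit exactly when its colour is in $\kappa$. The
elements $c_1,\ldots,c_h$, together with the element given by item 4 if $e=1$, form a
copy of $\K_0$. By item 3 and $(*)$, no other element of $W$ has a colour in $\kappa$.
This proves (i).

For (ii), define the $Z_j$ outside $W$ by item 1. Define them on $W$ so that a near
miss failing $\lambda_j$ gets colour $(\pi,b^j)$ and the hit, if any, gets colour
$(\pi,a)$. Then items 2 and 4 are true, and item 3 follows from $(*)$. \qed
\end{proof}

\begin{lemma}\label{lem:one}
There are a frame and a hypothesis $\One(Z,Z')$ such that, in every model of the
frame:
\begin{enumerate}
\item[(i)] if $\One(Z,Z')$ holds, then $|(Z'\setminus Z)\cap W|\le1$;
\item[(ii)] if $Z'=Z\cup\{u\}$ with $u\in W\setminus Z$, then $\One(Z,Z')$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:hit} finitely many times, with a common $h$. In the first three
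cases of Lemma~\ref{lem:cases}, take the following hypotheses, with $S$ auxiliary:
\begin{align*}
\text{(a)}\quad&\Hit^1(+Z',-Z),\\
\text{(b)}\quad&\Hit^1(+S)\wedge\Hit^0(+Z',-Z,-S),\\
\text{(c)}\quad&\Hit^1(-S)\wedge\Hit^0(+Z',-Z,+S).
\end{align*}
Claim (i) follows from Lemma~\ref{lem:hit}(i). For (ii), put $S=\{u\}$ in case (b) and
$S=W\setminus\{u\}$ in case (c). In each list under $\Hit^1$, the element $u$ is a hit
and all other elements of $W$ are near misses. In each list under $\Hit^0$, the
elements of $W\setminus Z'$ fail only the first condition, those of $W\cap Z$ only the
second, and $u$ only the third. So Lemma~\ref{lem:hit}(ii) applies.

In cases (d) and (e), the hypothesis $\Hit^0(+V,+\bar V)\wedge\Hit^0(-V,-\bar V)$ is
available. By Lemma~\ref{lem:hit}, it holds exactly when $\bar V\cap W=W\setminus V$.
Adding it, with $\bar V$ auxiliary, lets us replace $\pm V$ by $\mp\bar V$ in a list
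without changing the hits or the near misses in $W$. Hence Lemma~\ref{lem:hit} extends
to all lists whose length is the weight of a type in $\sE$ (for $e=0$) or in $\sC$
(for $e=1$). We can then use hypothesis (a) in case (d), and hypothesis (b) in
case (e). \qed
\end{proof}

\subsubsection{The reduction.}
A finite set will stand for the point given by the sizes of its intersections with two
disjoint sets $X_0$ and $X_1$.

\begin{theorem}\label{thm:undec}
Let $\Gamma$ be a set of schemes contained in none of $\Gamma_1,\ldots,\Gamma_6$. Then
$\LQS(\Gamma)$ contains a satisfiable formula without finite models, and both
satisfiability and finite satisfiability are undecidable for $\LQS(\Gamma)$. All this
already holds for a finite subset of $\Gamma$.
\end{theorem}
\begin{proof}
Fix the frame and the hypothesis of Lemma~\ref{lem:one}, which use finitely many
schemes. Add universal atoms saying that $X_0,X_1$ are disjoint subsets of $W$, and
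defining free variables for their complements, for $X_0\cup X_1$ and for $\emptyset$.
For $\delta\in\{0,1\}$, let $\Step_\delta(Z,Z')$ be the hypothesis
\[
Z\subseteq Z'\ \wedge\ Z'\setminus X_\delta\subseteq Z\ \wedge\ Z\ne Z'\ \wedge\
\One(Z,Z'),
\]
whose first two conjuncts are copies of $\iota$. By Lemma~\ref{lem:one}, it holds if
and only if $Z'=Z\cup\{u\}$ for some $u\in X_\delta\setminus Z$.

Given a tiling system, take collection variables $A_t$ for $t\in T$. Let $\psi_T$ be
the conjunction of the frame, the added atoms, and
\begin{gather*}
\emptyset\in A_{t_0},\qquad
(\forall Z)\bigwedge_{t\ne t'}\neg(Z\in A_t\wedge Z\in A_{t'}),\\
(\forall Z)(\forall Z')\ldots\Bigl(\Step_\delta(Z,Z')\rightarrow
\bigwedge_{t\in T}\Bigl(Z\in A_t\rightarrow
\bigvee_{(t,t')\in R_\delta}Z'\in A_{t'}\Bigr)\Bigr)
\end{gather*}
for $\delta=0,1$, where the dots bind the auxiliary variables.

Consider a model of $\psi_T$. Choose a finite or infinite sequence of distinct
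elements in each $X_\delta$. Let $S_a$, for $a=(a_0,a_1)$, consist of the first $a_0$
chosen elements of $X_0$ and the first $a_1$ of $X_1$. By induction, $S_a$ lies in
exactly one $A_t$, and mapping $a$ to this $t$ gives a tiling.

Conversely, let $\tau$ tile $\mathbb N^2$ or
$\{0,\ldots,l_0\}\times\{0,\ldots,l_1\}$. Take $X_\delta$ countably infinite or of
size $l_\delta$, respectively, and put $W=X_0\cup X_1$. Let $A_t$ consist of the
finite $Z\subseteq W$ with $\tau(|Z\cap X_0|,|Z\cap X_1|)=t$. This gives a model of
$\psi_T$.

Now consider $\psi_T\wedge\bigwedge_t(X_0\notin A_t\wedge X_1\notin A_t)$. In its
models both $X_\delta$ are infinite, because every finite subset of $X_\delta$ lies in
some $A_t$. So it has no finite model, and it is satisfiable exactly when the system
tiles $\mathbb N^2$. Likewise, $\psi_T\wedge X_0\cup X_1\in A_{t_1}$ has a finite
model exactly when some finite rectangle has a tiling with $t_1$ in the far corner.
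The theorem follows from (T1) and (T2). \qed
\end{proof}

\begin{corollary}
For any set $\Gamma$ of schemes, the following are equivalent: some algorithm decides
the satisfiability of $\LQS(\Gamma)$-formulae; $\LQS(\Gamma)$ has the finite model
property; $\Gamma\subseteq\Gamma_i$ for some $i$. The maximal such sets are exactly the
six sets $\Gamma_1,\ldots,\Gamma_6$.
\end{corollary}
\begin{proof}
The equivalence follows from Corollary~\ref{cor:small} and Theorem~\ref{thm:undec}. By
Example~\ref{ex:count}, $\Gamma_i\subseteq\Gamma_j$ implies $\sE_i\subseteq\sE_j$ and
$\sC_i\subseteq\sC_j$. Table~\ref{tab:six} shows that this happens only for
$i=j$. \qed
\end{proof}

\begin{corollary}\label{cor:or}
Satisfiability and finite satisfiability are undecidable for $\LQSor$, even when all
quantifier prefixes have length at most $2$.
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{thm:undec}, omit the frame, define $W$ to be the whole
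domain, and take for $\One$ the atom $\sigma$ of Proposition~\ref{prop:inf}. No
auxiliary variables are needed, and the universal atoms of $\Step_\delta$ satisfy
(\ref{eq:or}). \qed
\end{proof}

\subsection{Complexity of the decidable fragments}

\begin{theorem}\label{thm:compl}
Satisfiability is \NN-complete for $\LQSand$ and for each $\LQS(\Gamma_i)$,
$1\le i\le6$.
\end{theorem}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:small} and Example~\ref{ex:and}. For
the lower bounds we reduce from (T3). A point of the square is a pair of $2^k$-bit
numbers, and will be coded by a set that records one value for each bit.

\smallskip\noindent\emph{Notation.}
Two universal atoms define $X_\top$ as the domain and $X_\bot$ as the domain without
$x$. A universally quantified Boolean variable is simulated by a bound set variable
$Y$, restricted by the antecedent $Y=X_\top\vee Y=X_\bot$. Its truth value is that of
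$x\in Y$. We write $(\forall\beta)$ for a block of such variables.

Membership in $k+2$ free set variables assigns to each $z$ a direction
$d(z)\in\{0,1\}$, an index $0\le i(z)<2^k$ and a value $v(z)\in\{0,1\}$. We call
$(d,i)$ a \emph{position}. Membership in three groups of $k+1$ collection variables
assigns to each set $Z$ a position $\pos(Z)$ and two numbers
$\low_0(Z),\low_1(Z)<2^{k+1}$. Comparisons between these binary codes are
propositional formulae of size polynomial in $k$. For a condition $\theta$ on
$d(z),i(z),v(z)$ and $\beta$, and for $0\le r\le2$, put
\[
\None(Z_1,\ldots,Z_r;\theta)\equiv
(\forall z)\neg(z\in X_\bot\wedge z\in Z_1\wedge\dots\wedge z\in Z_r\wedge\theta).
\]

\noindent\emph{The formula.}
Take further collection variables $B$, and $A_t,A'_t$ for $t\in T$. Let $\psi$ be the
conjunction of the definitions of $X_\top,X_\bot$ and of the following formulae, for
$\delta=0,1$. Each is universally closed over those of $Z,Z_1,Z_2,\beta$ that occur in
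it.
\begin{description}
\item[(F1)] $\neg\None(\,;(d,i,v)=\beta)$.
\item[(F2)] If $Z\notin B$ and $\beta=\pos(Z)$, then
\[
\None(Z;(d,i)=\beta\wedge v=0)\leftrightarrow\None(Z;(d,i)=\beta\wedge v=1).
\]
\item[(F3)] If $Z\in B$ and $\beta=\low_\delta(Z)$, then
\[
\None\bigl(Z;d=\delta\wedge((i<\beta\wedge v=0)\vee(i=\beta\wedge v=1))\bigr).
\]
\item[(F4)] If $Z\in B$, then $Z$ lies in exactly one $A_t$, and $\None(Z;v=1)$ implies
$Z\in A_{t_0}$.
\item[(F5)] If $Z_1,Z_2\in B$ and $\None(Z_1,Z_2;\mathbf{true})$, then
$\bigwedge_t(Z_1\in A_t\leftrightarrow Z_2\in A'_t)$.
\item[(F6)] If $Z_1,Z_2\in B$, $\beta=\low_\delta(Z_1)=\low_\delta(Z_2)<2^k$, and
$\None(Z_1,Z_2;d\ne\delta\vee i>\beta)$, then
$\bigwedge_{(t,t')\notin R_\delta}\neg(Z_1\in A_t\wedge Z_2\in A'_{t'})$.
\end{description}
The formula $\psi$ is computable in polynomial time.

For a $2^k$-bit number $u$, let $\bar u$ be its bitwise complement. Let $\ell(u)$ be the
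index of its least significant zero, or $2^k$ if there is none. Then
\begin{equation}\label{eq:succ}
u'=u+1\iff\ell(u)=\ell(\overline{u'})<2^k
\text{ and $u,u'$ agree above index }\ell(u).
\end{equation}
For a point $a=(a_0,a_1)$ of the square, put $\bar a=(\bar a_0,\bar a_1)$ and
\[
S_a=\{z\in X_\bot: v(z)\text{ is the bit of index $i(z)$ of }a_{d(z)}\}.
\]

\noindent\emph{From a model to a tiling.}
By (F1), every triple $(d,i,v)$ is realized in $X_\bot$. So $S_a$ has exactly one value
at each position, and (F2) gives $S_a\in B$. By (F3),
$\low_\delta(S_a)=\ell(a_\delta)$ whenever $\ell(a_\delta)<2^k$. By (F4), there is a
unique tile $\tau(a)$ with $S_a\in A_{\tau(a)}$, and $\tau(0,0)=t_0$. As $S_a$ and
$S_{\bar a}$ are disjoint, (F5) gives $S_{\bar a}\in A'_{\tau(a)}$.

Let $c=a+\mathbf e_\delta$ lie in the square. By (\ref{eq:succ}), the antecedent of
(F6) is true for $Z_1=S_a$, $Z_2=S_{\bar c}$ and $\beta=\ell(a_\delta)$. Hence
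$(\tau(a),\tau(c))\in R_\delta$.

\smallskip\noindent\emph{From a tiling $\tau$ to a model.}
Let $X_\bot$ have exactly one element for each triple $(d,i,v)$. Let $B$ consist of the
sets $Z$ such that $Z\cap X_\bot=S_a$ for some $a$; we say that $Z$ \emph{codes} $a$.
Put such a $Z$ into $A_{\tau(a)}$ and $A'_{\tau(\bar a)}$, and into no other $A_t$ or
$A'_t$. Let $\low_\delta(Z)=\ell(a_\delta)$. For $Z\notin B$, let $\pos(Z)$ be a
position at which $Z\cap X_\bot$ has both values or neither. Then (F1)--(F4) are true.

Let $Z_1$ code $a$ and let $Z_2$ code $\bar c$, so that $Z_1\in A_{\tau(a)}$ and
$Z_2\in A'_{\tau(c)}$. The two sets have no common element of $X_\bot$ at a given
position exactly when $a$ and $c$ agree there. So the antecedent of (F5) forces $c=a$.
By (\ref{eq:succ}), that of (F6) forces $c=a+\mathbf e_\delta$. Both formulae are
therefore true.

\smallskip\noindent\emph{Membership in the fragments.}
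Once the named part is fixed, $\theta$ depends only on the parameter part $\pi$ of the
colour of $z$. In a saturated model of $\None(Z_1,\ldots,Z_r;\theta)$, the rare colours
are those of the elements that would falsify this atom. Its tight cells are thus
uninhabited and of type $(r,0)$, with $r\le2$. Hence $\psi\in\LQS(\Gamma_i)$ for
$i=1,2,4,6$.

For $i=3,5$, negate all atoms $z\in Z$, $z\in Z_1$ and $z\in Z_2$. The types become
$(0,r)$. Satisfiability is unaffected, as one sees by replacing the members of every
collection by their complements.

Finally, each atom $\None$ lists all those of $Z,Z_1,Z_2$ that are bound in its
conjunct. Next to $z\in X_\bot$ in that atom, insert $z\in Y$ for every $Y$ in the block
$\beta$ of the conjunct. Since $X_\bot\subseteq Y$ under the antecedent, the meaning of
$\psi$ is unchanged. Now (\ref{eq:and}) is valid for every occurrence, so we have a
$\LQSand$-formula. \qed
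\end{proof}

The languages $\LQST$ and $\FLQS$ contain $\LQSand$, so their satisfiability problems
are \NN-hard. Also, (F1) and the definitions of $X_\top,X_\bot$ have $O(k)$ symbols and
require more than $2^k$ individuals. The size bound of Corollary~\ref{cor:small} is
therefore optimal up to the constant in the exponent.

\section{Expressiveness of the fragments $\LQS(\Gamma_i)$}\label{sec:expr}

\subsection{Set formers and closure properties}

A scheme with at most one argument has only types of weight at most 1, so it belongs
to $\Gamma_4\cap\Gamma_5\cap\Gamma_6$. These three fragments therefore contain every set
former $A=\{Z:\varphi(Z)\}$ in which $\varphi$ is a propositional combination of atoms of
levels 0 and 1. The linking requirement placed on $\varphi$ in \cite[Section~5]{CN13} is
not needed.

A scheme $\alpha$ with a single quantifier has $\sC(\alpha)=\emptyset$ by
Lemma~\ref{lem:sat}, so it belongs to $\Gamma_1$. Thus $\LQS(\Gamma_1)$ allows arbitrary
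Boolean equations between quantified sets. It can say that $A$ is a lattice of sets, a
Boolean subalgebra of $\pow(D)$, or an ultrafilter.

It follows that $\LQS$ is decidable, with no linking condition, if all level 2 atoms
have one set quantifier. The same is true if all critical atoms have one individual
quantifier. By Corollary~\ref{cor:or}, two quantifiers of each kind give
undecidability.

Further cases follow from Example~\ref{ex:count}. All six fragments can say that $A$ is
closed under subsets, is closed under supersets, or is an antichain. Closure under
binary intersections uses the antecedent $Z_3=Z_1\cap Z_2$, which says that cells of
types $(1,1)$ and $(2,1)$ are empty. So $\LQS(\Gamma_2)$ can speak about filters together
with everything expressible in $\LQSand$. Dually, $\LQS(\Gamma_3)$ can speak about
ideals.

\subsection{Comparison with the conjunctive linking condition}

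A formula \emph{expresses} a property of $(D,MX,MA)$ if the triples with the property
are exactly those that extend to a model of the formula. Additional free variables are
thus permitted.

\begin{proposition}\label{prop:strict}
The property ``$X\in A$ and $A$ is closed under supersets'' is expressible in every
$\LQS(\Gamma_i)$. It is not expressed by any $\LQS$-formula whose critical atoms all
satisfy (\ref{eq:and}).
\end{proposition}
\begin{proof}
The first claim needs only $\iota$. For the second, suppose that $\psi$ is such a
formula. We may assume that it is normalized and that $X\in\W_1$. Let $n\ge1$ bound the
lengths of its prefixes of individual quantifiers. Take a model $\M$ in which
$D=\mathbb N$, $MX$ is the set of even numbers, and $MA$ is the collection of infinite
sets.

Choose a finite $D^*$ containing $Mx$ for all $x\in\W_0$, at least $\min(n,|P|)$ elements
of each region $P$, and at least $|\W_1|$ odd numbers. Call the sets $MY\cap D^*$, for
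$Y\in\W_1$, \emph{traces}. Distinct sets $MY$ have distinct traces. So we obtain a lifting
by putting $L(MY\cap D^*)=MY$, and $L(U)=U$ for all other $U$.

This lifting is faithful, by the argument used in \cite{CN16}. If some $U_j$ is not a
trace, then by (\ref{eq:and}) any tuple falsifying a critical atom in $\M_U$ lies in
$L(U_j)\subseteq D^*$, and so falsifies it in $\M^*_U$. If all $U_j$ are traces, then the
elements of each region have a single colour in $\M_U$, and Lemma~\ref{lem:count}
applies.

Hence $\M^*\models\psi$ by Lemma~\ref{lem:rel}. So $M^*A$ contains all supersets of $M^*X$
in $D^*$, and there are at least $2^{|\W_1|}$ of them. But only traces can lift to
infinite sets, so $|M^*A|\le|\W_1|$, a contradiction. \qed
\end{proof}

\subsection{Finite enumerations}

In $\LQST$, universal atoms satisfying (\ref{eq:and}) may contain atoms such as
$\{z_1,z_2\}\in A$. The finite model property is lost if this feature is combined with
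any of the six fragments. All six allow the critical atom $Y\subseteq Z$ with $Y$ free.
For disjoint $X$ and $Y$, the formula
\begin{multline*}
(\forall Z)\bigl((Y\subseteq Z\wedge Z\cap X\ne\emptyset)\rightarrow\\
\neg(\forall z_1)(\forall z_2)\neg(z_1\in Z\cap X\wedge z_2\in Z\cap Y\wedge
\{z_1,z_2\}\in A)\bigr)
\end{multline*}
says that $A$ pairs every element of $X$ with some element of $Y$. In the same way, we
can say that $B$ pairs every element of $Y$ with some element of $X$. Universal atoms can
add that $A$ pairs each element of $Y$ with at most one of $X$, that $B$ pairs each
element of $X$ with at most one of $Y$, and that $B$ pairs a given $x\in X$ with none.
The conjunction is satisfiable and implies $|X|\le|Y|\le|X\setminus\{x\}|$, so all its
models are infinite.

\section{Conclusions and future work}\label{sec:concl}

Among the fragments $\LQS(\Gamma)$, decidability coincides with the finite model
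property, and holds exactly when $\Gamma$ satisfies one of six linking conditions. The
six maximal fragments have exponentially bounded domains and \NN-complete satisfiability
problems. Two of them strictly extend $\LQSand$ without raising its complexity.

We have not determined the complexity of $\LQS(\Gamma)$ for each smaller $\Gamma$, or
under fixed bounds on the quantifier prefixes. It also remains open whether there are
similar classifications for the language with finite enumerations and for the
four-sorted language.

\end{document}
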